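# Uncoupled Cutting Planes: Doubly Optimal Learning in Exp-Concave and General Monotone Games with Exact Gradient Feedback

Claude

*Autonomous unpublished manuscript*

**Abstract.** In an exp-concave game with exact gradient feedback, the multi-agent online Newton step drives the gap of the *average* action to zero at the rate $\tilde O(d/T)$. We show that uncoupled agents can do far better, in their actual play and without curvature. In every monotone game with bounded gradients, and with no Lipschitz condition on the gradients, agents who observe only their own gradients reach gap $\varepsilon$ in $\mathrm{poly}(d)\log^3(1/\varepsilon)$ rounds. They run a cutting-plane method and pass bits to one another through their play, although the game may offer only one-way influence or none. For a known horizon $T$, this gives a no-regret rule whose last iterate has gap $T^{-c}$ for any prescribed $c$. For an unknown horizon, it gives gap $\tilde O(\mathrm{poly}(d)/t)$ in every round $t$, and we prove that no larger exponent holds in all dimensions, even for exp-concave games. Finally, the speedup depends on repeating one game. If the game may change while its equilibrium stays fixed, uncoupled agents cannot beat online gradient descent, whereas a coordinator still converges geometrically.

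## 1 Introduction

An agent who learns from gradient feedback repeats two steps.

1. It selects an action $x^t$ from a convex compact set.
2. It pays $f_t(x^t)$ for an unknown convex function $f_t$ and observes $\nabla f_t(x^t)$.

Its performance is measured by $\mathrm{Regret}(T)=\sum_{t\le T}f_t(x^t)-\min_x\sum_{t\le T}f_t(x)$. When the costs come from a game among several such agents, one also asks how fast their joint action approaches a Nash equilibrium. A rule is *doubly optimal* if it is optimal in both respects.

Jordan, Lin and Zhou [2023] seek such rules that need no curvature parameter. For strongly monotone games they obtain a last-iterate guarantee. They also introduce exp-concave games. For these they show, under exact feedback, that the online Newton step (ONS) has gap $\tilde O(d/T)$ for the time average, where $d$ is the total dimension.

The latter result says nothing about actual play. Its evidence of optimality is a lower bound for *sampled* losses [Mahdavi et al., 2015], which does not constrain exact feedback. Indeed, a coordinator who sees all gradients can run the ellipsoid method and converge geometrically. This leads to the question:

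*With exact gradients, how fast can agents who observe only their own feedback reach equilibrium, and is curvature needed for it?*

We show that they can match the coordinator up to a polynomial in $d$ and $\log(1/\varepsilon)$ in every monotone game, while keeping their regret guarantees up to an additive polylogarithmic term.

Our rule signals through play. It needs a common clock, distinct labels and exact feedback, and its polynomial is large. It identifies what is possible in this model, and we do not propose it as a practical replacement for ONS. Signaling is not simply available, however. An agent may influence another only at special profiles, and may never learn whether it was heard. Groups that cannot answer one another must still produce a single joint certificate of equilibrium for a nonsmooth operator. Most of our work goes into this problem.

### 1.1 Related Work

Online gradient descent (OGD) and ONS have logarithmic regret for strongly convex and exp-concave costs, respectively [Hazan et al., 2007]. Universal methods achieve this without knowing the curvature [van Erven and Koolen, 2016; Wang et al., 2019].

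In monotone games without smoothness, regret bounds give gap $O(1/\sqrt T)$ for the time average. Under strong monotonicity, OGD has squared distance $O(1/T)$ in the last iterate [Zhou et al., 2021]. With Lipschitz gradients, Cai and Zheng [2023] obtain a no-regret rule with last-iterate rate $O(1/T)$. Linear rates are known under error bounds, at a speed governed by a condition number [Tseng, 1995; Wei et al., 2021]. Recent parameter-free and anytime methods also have polynomial rates [Shen and Kılınç-Karzan, 2026; Kim and Alacaoglu, 2026]. We know of no earlier uncoupled rule for general monotone games that needs only $\mathrm{polylog}(1/\varepsilon)$ rounds.

Centralized cutting planes for variational inequalities are classical [Lüthi, 1985]. We use the accuracy certificates of Nemirovski, Onn and Rothblum [2010], and Lemma 2.3 is a variant of their result. Tsitsiklis and Luo [1987] run cutting planes with quantized gradients when a channel is provided.

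The idea that play can carry messages is also known. Hart and Mansour [2010] relate uncoupled dynamics with observed actions to communication complexity. Daskalakis, Deckelbaum and Kim [2015] discuss and deliberately exclude such protocols in matrix games. Boursier and Perchet [2019] signal through collisions in bandit problems. In those models the rules of the game guarantee a channel. Here nothing does.

### 1.2 Our Contributions

Our main result, Theorem 3.1, is that $\mathrm{poly}(d)\log^3(1/\varepsilon)$ rounds of uncoupled play suffice to reach gap $\varepsilon$ in every monotone game. No modulus of continuity, curvature or condition number enters.

We derive two learning rules from it. Theorem 4.1 uses the horizon, as the adaptive algorithms of Jordan et al. do, and makes the last-iterate gap smaller than any prescribed inverse polynomial. Theorem 4.2 needs no horizon and has gap $\tilde O(\mathrm{poly}(d)/t)$ in every round. Thus the ONS time-average rate becomes a last-iterate rate for all monotone games, up to factors polynomial in $d$ and $\log t$. The regret guarantee of this second rule uses a random seed shared by the agents.

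We also prove two lower bounds. Theorem 5.1 shows that the horizon-free exponent cannot exceed $1+2/(d-2)$ in exp-concave games. Theorem 5.2 separates uncoupled from centralized learning exponentially when the game varies around a fixed equilibrium.

## 2 Cutting Planes for a Group That Can Communicate

In this section we describe what a group of agents does when its members can exchange bits.

### 2.1 Basic Definitions and Notations

Agent $i\in[N]$ has a convex compact action set $\mathcal X_i\subset\mathbb R^{d_i}$ with nonempty interior, and a cost $u_i$. Put $\mathcal X=\prod_i\mathcal X_i$, $d=\sum_i d_i\ge N$ and $v_i=\nabla_{x_i}u_i$. We assume that $v=(v_1,\dots,v_N)$ is continuous, $\|v\|\le G$ and $\operatorname{diam}\mathcal X\le D$.

The game is *monotone* if $\langle v(x)-v(x'),x-x'\rangle\ge0$ for all $x,x'$. It is *$\beta$-strongly monotone* if the right side can be replaced by $\beta\|x-x'\|^2$. We need only two facts about the exp-concave games of Jordan et al.: they are monotone, and they include a single agent with an exp-concave cost. We use their gap function,
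$$\mathrm{gap}(x)=\sup_{q\in\mathcal X}\langle v(q),x-q\rangle .$$
It is $G$-Lipschitz, and it controls every agent's incentive to deviate:
$$u_i(x)-u_i(q_i;x_{-i})\le \mathrm{gap}(x)\Big(1+\log\frac{GD}{\mathrm{gap}(x)}\Big).\tag{2.1}$$
Indeed, the derivative of $s\mapsto u_i(q_i+s(x_i-q_i);x_{-i})$ is at most $\min\{GD,\mathrm{gap}(x)/(1-s)\}$, and (2.1) follows by integration.

**Definition 2.1.** A rule is *uncoupled* if agent $i$ chooses $x_i^t$ using only $\mathcal X_i$, its label $i$, the numbers $N,d,G,D$, private randomness, and its own past actions and feedback $v_i(x^s)$.

Our subroutines take a product $\mathcal Y=\prod_i\mathcal Y_i$ of convex bodies with diameter at most $D$, and a continuous monotone operator $F$ with $\|F\|\le G$. By John's theorem, each agent can privately change its affine coordinates and divide its feedback by $GD$ so that
$$B(0,1)\subseteq\mathcal Y_i\subseteq B(0,d),\qquad \|F_i\|\le1 .\tag{2.2}$$
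The feedback transforms by the adjoint map, so monotonicity is preserved. We describe the subroutines in these coordinates. The number $R=2d^2$ then bounds both $\operatorname{diam}\mathcal Y$ and $2\|F\|$.

### 2.2 Algorithmic Scheme

Let $U$ be a group and $\mathcal Z=\prod_{i\in U}\mathcal Y_i$. Let $\phi(y)=F_U(y;z)$, where the other agents rest at a fixed profile $z$. Then $\phi$ is monotone.

Algorithm 1 is the ellipsoid method with randomly perturbed queries. Every announced vector is rounded to within distance $r$, so it takes $O(d\log(d/r))$ bits. The perturbations are not announced.

> **Algorithm 1: $\mathsf{Cut}(\phi,\tau)$, for $\tau\in(0,1)$.**
> Set $\sigma=\tau/(4R^2)$, $r=r(\tau)=\sigma/(20R)$ and $K(\tau)=\lceil2d(d+1)\log(5R/\sigma)\rceil$. Start from the ellipsoid $E=B(0,R)$. Repeat steps 1–4 $K(\tau)$ times, with $c$ the center of $E$.
> 1. If $\|c\|>R$, set $a=c$.
> 2. Otherwise, if some $c_i\notin(1-\sigma)\mathcal Y_i$, each such agent announces an outward unit normal separating $c_i$ from that set. Let $a$ be the first of these vectors, padded with zeros.
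> 3. Otherwise, *query* $y=c+\zeta$, where the coordinates of $\zeta$ are independent and uniform on $[-r,r]$. Each agent announces $\phi_i(y)$. Let $a$ be the announced vector.
> 4. Replace $E$ by the smallest ellipsoid containing $\{q\in E:\langle a,q-c\rangle\le0\}$. If $a=0$, use a fixed half of $E$.
>
> Let $P$ be the set of $q\in B(0,R)$ with $\langle a,q-c\rangle\le2Rr$ for all pairs $(a,c)$ from step 2. Return a probability vector $\lambda$ on the queries that minimizes $\max_{q\in P}\sum_b\lambda_b\langle a_b,c_b-q\rangle$.

The objective depends only on $\sum_b\lambda_b(a_b,\langle a_b,c_b\rangle)$. By Carathéodory's theorem we may therefore take $\lambda$ with at most $m=d+2$ nonzero entries. All members compute the same $\lambda$ from the announcements.

Different groups will obtain different weights, so we convert them to a common pattern. Let $J=\lceil\log_2(4R^2/\tau)\rceil$, $\Omega=[J]\times[m]$ and
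$$w_{(j,l)}=2^{-\min\{j,J-1\}}/m .$$
These weights sum to one. The conversion is a dyadic expansion in the spirit of Knuth and Yao [1976].

> **Algorithm 2: $\mathsf{Local}(\phi,\tau,\kappa)$, for $\kappa\in(0,1)$.**
> 1. Run $\mathsf{Cut}(\phi,\kappa\tau)$. Let $\hat x_U$ be the weighted average of its queries.
> 2. Run $\mathsf{Cut}$ with accuracy $\tau$ on $y\mapsto\phi(\hat x_U+\kappa(y-\hat x_U))$. Let $\lambda$ be its weights, $y_b$ its queries, and $x_b=\hat x_U+\kappa(y_b-\hat x_U)$ the points actually played.
> 3. Put $\lambda^1=\lambda$. For $j=1,\dots,J$, choose integers $0\le n_b\le2m\lambda^j_b$ with sum $m$. Let $x_U^{(j,1)},\dots,x_U^{(j,m)}$ list each $x_b$ exactly $n_b$ times, and put $\lambda^{j+1}=2\lambda^j-n/m$.

The integers exist because $\sum_b\lfloor2m\lambda_b^j\rfloor\ge m$. Each $\lambda^{j+1}$ is again a probability vector with at most $m$ nonzero entries. All ties are broken by a common rule.

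### 2.3 Certificate Guarantee

**Proposition 2.2.** *The output of Algorithm 2 satisfies $x_i^\omega-\hat x_i\in\kappa(\mathcal Y_i-\mathcal Y_i)$ for all $i\in U$ and $\omega\in\Omega$, and*
$$\Big\langle\sum_\omega w_\omega\phi(x_U^\omega),\ \hat x_U-q\Big\rangle\le3\tau\qquad\text{for all }q\in\mathcal Z .$$

The points $x_U^\omega$ form a cluster of size proportional to $\kappa$, and their random perturbations are also proportional to $\kappa$. This will let us nest many scales with only polynomially many bits. The proof uses the following lemma, proved in Appendix A.

**Lemma 2.3.** *The output of Algorithm 1 satisfies $\sum_b\lambda_b\langle\phi(y_b),y_b-q\rangle\le\tau$ for all $q\in\mathcal Z$. This holds for arbitrary answers with $\|\phi_i\|\le1$. Given the past, each query is uniform on a cube of half-side $r$, and the concentric cube of half-side $2r$ lies in $\mathcal Z$.*

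**Proof of Proposition 2.2.** The first claim is immediate. Apply Lemma 2.3 and monotonicity to the first call. This gives $\langle\phi(q),\hat x_U-q\rangle\le\kappa\tau$ for all $q\in\mathcal Z$. Taking $q=x_b$ and dividing by $\kappa$, we get
$$\langle\phi(x_b),\hat x_U-y_b\rangle\le\tau .$$
The second call gives $\sum_b\lambda_b\langle\phi(x_b),y_b-q\rangle\le\tau$. Adding the two yields $\langle\sum_b\lambda_b\phi(x_b),\hat x_U-q\rangle\le2\tau$.

The first $J-1$ levels of step 3 reproduce $\lambda$ up to a remainder of mass $2^{1-J}$. Hence the weights induced by $w$ are within $2^{2-J}$ of $\lambda$ in $\ell_1$. This changes the inner product by at most $2^{2-J}R^2\le\tau$. ∎

## 3 Uncoupled Multi-Agent Learning in Monotone Games

In this section we remove the channel. Solving one group at a time is not enough. For the common cost $|x_1-x_2|+(x_1+x_2)/4$, with the corner slightly rounded, both agents are nearly best responding anywhere on the diagonal, however large the gap. We therefore test the groups' certificates jointly. Either they combine into one certificate, or the test reveals a new channel.

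### 3.1 Algorithmic Scheme

**Channels.** The agents maintain a list $\mathcal C$. An entry consists of a *speaker* $j$ and two previously played profiles $p^0,p^1$ that differ at most in the action of $j$. For each entry, every agent knows the speaker's label and remembers its own actions and feedback.

The *influence graph* has an edge $j\to i$, for $j\ne i$, if some entry with speaker $j$ has $F_i(p^0)\ne F_i(p^1)$. Each agent knows its incoming edges.

To send one bit each, the agents replay the list. In each entry the speaker plays its action from $p^0$ or $p^1$ according to its bit, and the others repeat their recorded actions. After $|\mathcal C|$ rounds, each agent knows the bits of its in-neighbors.

Call $j$ an *ancestor* of $i$ if $j=i$ or there is a directed path from $j$ to $i$. In a *flood*, every agent sends a table of the messages it has received so far, and this is repeated $N$ times. A flood delivers a $B$-bit message from every ancestor of $i$ to $i$ in $O(N^2B|\mathcal C|)$ rounds.

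**Groups and ranks.** By flooding dimensions and incoming edges, agent $i$ learns its ancestor set $A_i$ and the graph on $A_i$. It therefore knows its strongly connected component $U$, which is its *group*. Members of a group can all hear one another. The group's *rank* is
$$(|A_i|-1)N+\min U\in[N^2].$$
Distinct groups have distinct ranks. An ancestor outside $U$ has a strictly smaller ancestor set, and hence a smaller rank.

**Scales.** Given $\varepsilon,\delta\in(0,1)$, set $\tau=\varepsilon/(4R)$, $r=r(\tau)$, $K=K(\tau)$ and
$$\theta=\frac rR\Big(\frac{\tau\delta}{2RKN^{2N+1}}\Big)^2,\qquad \kappa_k=\theta^{N^2+1-k}.$$
Thus groups of smaller rank use much smaller clusters.

> **Algorithm 3: $\mathsf{UCP}(\mathcal Y,F,\varepsilon,\delta)$.**
> Each agent draws in advance independent perturbations for every rank, call and step of $\mathsf{Cut}$. It reuses them in every pass. Start with $\mathcal C$ empty and make $N^2$ passes of the following steps.
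> 1. **Group.** Determine groups and ranks by a flood.
> 2. **Solve.** For $k=1,\dots,N^2$, the group of rank $k$, if any, runs $\mathsf{Local}(\cdot,\tau,\kappa_k)$. During its queries, agents $j$ of smaller rank rest at $\hat x_j$, and agents of larger rank rest at $0$. Each step of $\mathsf{Cut}$ is allotted one query round and one flood, whether or not they are used.
> 3. **Test.** For each $k\in[N^2]$ and $\omega\in\Omega$, play the profile $p(k,\omega)$ in which agents of rank below $k$ play $\hat x_j$, agents of rank $k$ play $x_j^\omega$, and the rest play $0$. Then run through $(k',j)\in[N^2]\times[N]$ in lexicographic order, one round each. In that round, agent $j$ moves to $x_j^\omega$ if its rank is $k'$, and all other actions stay unchanged. Append the previous and current profiles to $\mathcal C$, with speaker $j$.
>
> Return the points $\hat x_i$ and $x_i^\omega$ of the last pass.

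One flood per step of $\mathsf{Cut}$ suffices. An agent whose coordinate is feasible plays its perturbed coordinate, any other member plays $0$, and the flood then reveals whether the round counts as a query. The whole schedule is fixed in advance, so the agents stay synchronized without knowing who hears them.

### 3.2 Finite-Time Convergence Guarantee

We state the main result in the original coordinates.

**Theorem 3.1.** *Algorithm 3 is uncoupled, plays only profiles in $\mathcal Y$, and stops after a predetermined number of rounds*
$$T_0=O\Big(N^{19}d^4\log^3\frac{2d}{\varepsilon\delta}\Big).$$
*With probability at least $1-\delta$, for every agent $i$, every $\omega\in\Omega$ and every $q_i\in\mathcal Y_i$,*
$$\|x_i^\omega-\hat x_i\|\le\varepsilon D,\qquad \Big\langle\sum_{\omega'} w_{\omega'}F_i(x^{\omega'}),\ \hat x_i-q_i\Big\rangle\le\varepsilon GD.\tag{3.1}$$
*On this event, if $(\mathcal Y,F)=(\mathcal X,v)$, then $\mathrm{gap}(x^\omega)\le4N\varepsilon GD$ for every $\omega$.*

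**Remark 3.2.** We have not optimized the polynomial. Unused labels do no harm, so upper bounds on $N$ and $d$ suffice. The number of rounds does not depend on how strongly the agents influence one another.

The key to the proof is that, at a randomly perturbed point, monotonicity makes a group's feedback insensitive to much smaller movements of the other agents. The following lemma is proved in Appendix B.

**Lemma 3.3.** *Assume (2.2), and fix a profile $z$ of the agents outside $U$. Let $y$ be uniform on a cube of half-side $s$ whose concentric double lies in $\mathcal Z$. For $0<\Delta\le s$,*
$$\mathbb E\sup_{\|z'-z\|\le\Delta}\|F_U(y;z')-F_U(y;z)\|\le2R\sqrt{\Delta/s},$$
*where $z'$ ranges over feasible profiles.*

**Proof of Theorem 3.1.** We work in the coordinates (2.2) through Step 3.

*Step 1: the last pass creates no edge.* There are at most $N(N-1)$ edges, so one of the $N^2$ passes creates none. Communication within groups is error-free. Hence the queries, outputs and test profiles of a pass are determined by the ranks and the perturbations. A pass that creates no edge is therefore followed by a pass with the same test profiles, which again creates none.

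*Step 2: all relevant queries are stable.* Fix any map $[N]\to[N^2]$. Consider the Solve step with this map as the ranks, its level sets as the groups, and perfect communication within groups.

Let $U$ have rank $k$, and let $z$ be the resting profile of the others. Call a point $y$ played in its second call of $\mathsf{Cut}$ *stable* if
$$\|F_U(y;z')-F_U(y;z)\|\le\tau\quad\text{whenever }\|z'-z\|\le R\theta\kappa_k .$$
Given the past, $z$ is fixed and a query $y$ is uniform on a cube of half-side $\kappa_kr$ whose double lies in $\mathcal Z$. By Lemma 3.3 and Markov's inequality, $y$ is unstable with probability at most
$$\frac{2R}{\tau}\sqrt{\frac{R\theta}{r}}=\frac{\delta}{KN^{2N+1}} .$$
There are $N^{2N}$ maps, at most $N$ groups for each, and at most $K$ such queries per group. So with probability at least $1-\delta$, all these queries are stable for all maps at once. This covers the ranks of the last pass, even though they depend on the perturbations.

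*Step 3: the certificates combine.* Consider the last pass, a group $U$ of rank $k$, and an index $\omega$. The test moves from $p(k,\omega)$ to $x^\omega$.

First the agents of smaller rank move from $\hat x_j$ to $x_j^\omega$. Their total displacement is at most $R\kappa_{k-1}=R\theta\kappa_k$. Since $x_U^\omega$ is stable, $F_U$ changes by at most $\tau$. The members of $U$ do not move.

Then the agents of larger rank move one at a time. None of them is an ancestor of a member of $U$. If one of these moves changed $F_U$, it would create an edge, contrary to Step 1. Therefore
$$\|F_U(x^\omega)-F_U(p(k,\omega))\|\le\tau .$$
The vector $F_U(p(k,\omega))$ is the value $\phi(x_U^\omega)$ in Proposition 2.2. Consequently,
$$\Big\langle\sum_\omega w_\omega F_U(x^\omega),\ \hat x_U-q\Big\rangle\le3\tau+R\tau\le\varepsilon\qquad\text{for all }q\in\mathcal Z .$$
Take $q_j=\hat x_j$ for $j\ne i$ and return to the original coordinates. This gives the second inequality in (3.1). The first holds because $\kappa_k\le\theta\le\varepsilon$.

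*Step 4: the gap.* From (3.1),
$$\sum_\omega w_\omega\langle F_i(x^\omega),x_i^\omega-q_i\rangle\le2\varepsilon GD .\tag{3.2}$$
Let $\bar x=\sum_\omega w_\omega x^\omega$. Summing (3.2) over $i$ and using monotonicity gives $\mathrm{gap}(\bar x)\le2N\varepsilon GD$. Also $\|x^\omega-\bar x\|\le2\sqrt N\varepsilon D$, so $\mathrm{gap}(x^\omega)\le4N\varepsilon GD$.

*Step 5: the number of rounds.* Let $\ell=\log(2d/(\varepsilon\delta))$. Then $\log(1/(\kappa_1\tau))=O(N^3\ell)$. A call of $\mathsf{Local}$ has $O(d^2N^3\ell)$ steps, with messages of $O(dN^3\ell)$ bits. We have $|\Omega|=O(d\ell)$ and $|\mathcal C|\le N^7|\Omega|$, so a flood takes $O(N^{12}d^2\ell^2)$ rounds. There are $N^4$ calls, which gives the stated bound. The Group and Test steps take fewer rounds. ∎

## 4 Double Optimality in Exp-Concave and Monotone Games

In this section we turn Algorithm 3 into learning rules. Fix a class of differentiable convex costs with gradients bounded by $G$. Let $\mathcal A$ be any algorithm whose expected regret on at most $T$ costs from this class is at most $\mathrm{Reg}_{\mathcal A}(T)$.

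For example, the method of Wang et al. [2019] needs no curvature parameter. It has regret $O(\sqrt T)$ for convex costs, $O(d\log T)$ for exp-concave costs and $O(\log T)$ for strongly convex costs. Doubling makes it horizon-free at the cost of one logarithm.

Each agent monitors its feedback and switches permanently to $\mathcal A$ when a check fails. This is a standard safeguard; see Syrgkanis et al. [2015]. An agent also switches if its feedback makes some step of Algorithm 3 undefined, which cannot happen when all agents follow the rule.

### 4.1 Known Horizon

Given $T$, fix $0<\varepsilon\le1/T$. Each agent first runs $\mathsf{UCP}(\mathcal X,v,\varepsilon,\delta)$. It then *replays* the certificate in blocks of $m$ rounds. In block $s$ it plays $x_i^{(j,1)},\dots,x_i^{(j,m)}$, where $j=\min\{J,1+\nu\}$ and $2^\nu$ is the largest power of two dividing $s$.

Let $g^t$ denote its feedback. It switches to $\mathcal A$ if
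$$\max_{q_i\in\mathcal X_i}\sum_{\text{replay rounds }t\text{ so far}}\langle g^t,x_i^t-q_i\rangle>(2|\Omega|+2)GD .$$

**Theorem 4.1.** *This uncoupled rule has the following properties.*

1. *On every fixed sequence of costs from the class, $\mathbb E[\mathrm{Regret}(T)]\le\mathrm{Reg}_{\mathcal A}(T)+O(T_0GD)$.*
2. *If all agents use it in a monotone game, then with probability at least $1-\delta$,*
$$\mathrm{gap}(x^t)\le4N\varepsilon GD\qquad\text{for all }T_0<t\le T .$$
*If the game is $\beta$-strongly monotone with equilibrium $x^\star$, then also $\|x^t-x^\star\|^2\le16N\varepsilon GD/\beta$ in these rounds.*

With $\varepsilon=\delta=T^{-c}$ and $c\ge1$, the additional regret is $\mathrm{poly}(d)\,GD\,(c\log T)^3$. Once $T>T_0$, we have $\mathbb E[\mathrm{gap}(x^T)]=O(NGD\,T^{-c})$.

**Proof of Theorem 4.1.** The first $T_0$ rounds contribute at most $T_0GD$ to the regret. By convexity, the replay rounds contribute at most $(2|\Omega|+3)GD$. The remaining rounds contribute at most $\mathrm{Reg}_{\mathcal A}(T)$ in expectation. This proves part 1.

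For part 2, assume (3.1). After $n$ replay rounds, the number of visits to $\omega$ differs from $nw_\omega$ by at most $2$. By (3.2), the monitored quantity is at most $2n\varepsilon GD+2|\Omega|GD$. Hence nobody switches, and Theorem 3.1 bounds the gap.

Under strong monotonicity, take $q=(x+x^\star)/2$. Then $\mathrm{gap}(x)\ge\langle v(q),q-x^\star\rangle\ge\beta\|x-x^\star\|^2/4$. ∎

### 4.2 Unknown Horizon

Restarting Algorithm 3 on all of $\mathcal X$ would produce bad rounds infinitely often. Instead we follow the Tikhonov regularization path [Browder, 1966] inside shrinking neighborhoods.

Let $\hat x^0\in\mathcal X$ be arbitrary. In stage $k=1,2,\dots$, the agents run $\mathsf{UCP}(\mathcal Y^k,F^k,\varepsilon_k,\delta_k)$ with
$$F^k(x)=v(x)+\frac{G}{Dk}(x-\hat x^0),\qquad \mathcal Y_i^k=\mathcal X_i\cap B\Big(\hat x_i^{k-1},\frac{4D}k\Big),$$
$\varepsilon_k=1/(64Nk^3)$ and $\delta_k=\delta/(2k^2)$. The operator bound is $2G$, and agent $i$ computes $F_i^k$ from its own data. The output center is $\hat x^k$.

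To protect against arbitrary costs, we add *audits*. They use a random seed that is shared by the agents and independent of the costs.

- At the end of stage $k$, agent $i$ records the raw feedback $g^\omega$ it last received at the end of a test for $\omega$. It switches unless
$$\max_{q_i\in\mathcal X_i}\sum_\omega w_\omega\langle g^\omega,x_i^\omega-q_i\rangle\le2GD/k .\tag{4.1}$$
- In stage $k+1$, every round is replaced by a pair of rounds. The seed selects one round of the pair and an index $\omega$ from stage $k$, both uniformly. In that round the agent plays $x_i^\omega$, and it switches unless it receives $g^\omega$. The other round advances Algorithm 3.

**Theorem 4.2.** *Suppose all agents use this rule in a monotone game, with or without audits. With probability at least $1-\delta$, for all $t\ge1$,*
$$\mathrm{gap}(x^t)\le\mathrm{poly}(d)\,\frac{GD\log^3(2t/\delta)}{t}.$$
*If the game is $\beta$-strongly monotone, then also $\|x^t-x^\star\|\le\mathrm{poly}(d)(G/\beta+D)\log^3(2t/\delta)/t$.*

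*With audits, on every fixed sequence of costs from the class and for every $T$,*
$$\mathbb E[\mathrm{Regret}(T)]\le\mathrm{Reg}_{\mathcal A}(T)+\mathrm{poly}(d)\,GD\log^4(2T/\delta).$$

**Remark 4.3.** The rule does not know $\beta$, yet its squared distance in strongly monotone games is $\tilde O(1/t^2)$. By (2.1), in every monotone game each agent's incentive to deviate in round $t$ is $\tilde O(\mathrm{poly}(d)/t)$.

**Proof of Theorem 4.2.** Let $\mu_k=G/(Dk)$. Let $x_k^\star\in\mathcal X$ be the unique point with $\langle F^k(x_k^\star),q-x_k^\star\rangle\ge0$ for all $q\in\mathcal X$. Monotonicity gives
$$\mathrm{gap}(x_k^\star)\le\mu_kD^2=GD/k .$$
For $k\ge2$, adding the defining inequalities of $x_k^\star$ and $x_{k-1}^\star$ gives
$$\mu_{k-1}\|x_k^\star-x_{k-1}^\star\|^2\le(\mu_{k-1}-\mu_k)\langle x_k^\star-\hat x^0,\ x_k^\star-x_{k-1}^\star\rangle .$$
Hence $\|x_k^\star-x_{k-1}^\star\|\le D/k$.

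*Tracking the path.* With probability at least $1-\delta$, (3.1) holds in every stage, with $2G$ in place of $G$. We show by induction that $\|\hat x^k-x_k^\star\|\le D/(k+1)$.

The induction hypothesis gives $\|x_k^\star-\hat x^{k-1}\|\le2D/k$, and this also holds trivially for $k=1$. Thus $x_k^\star\in\mathcal Y^k$. Strong monotonicity of $F^k$ and (3.2) give
$$\mu_k\sum_\omega w_\omega\|x^\omega-x_k^\star\|^2\le\sum_\omega w_\omega\langle F^k(x^\omega),x^\omega-x_k^\star\rangle\le4N\varepsilon_kGD .$$
So some $x^\omega$ is within $D/(4k)$ of $x_k^\star$. Therefore $\|\hat x^k-x_k^\star\|\le D/(4k)+\sqrt N\varepsilon_kD\le D/(k+1)$.

*Nobody switches.* Audits return the recorded feedback because the game is fixed. To verify (4.1), note that $\|\hat x_i^k-\hat x_i^{k-1}\|\le3D/k$. For every $q_i\in\mathcal X_i$, the point $\hat x_i^k+(q_i-\hat x_i^k)/k$ therefore lies in $\mathcal Y_i^k$. Applying (3.1) to this point gives
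$$\sum_\omega w_\omega\langle F_i^k(x^\omega),x_i^\omega-q_i\rangle\le2(k+1)\varepsilon_kGD\le GD/k .$$
Removing the regularizer adds at most $GD/k$.

*The rate.* Every profile played in stage $k$, including the audits, lies in $\mathcal Y^k$. It is therefore within $6\sqrt ND/k$ of $x_k^\star$ and has gap at most $7\sqrt NGD/k$. Stage $k$ lasts at most $\mathrm{poly}(d)\log^3(2k/\delta)$ rounds. So round $t$ belongs to a stage $k\ge t/(\mathrm{poly}(d)\log^3(2t/\delta))$, which proves the gap bound.

Under strong monotonicity,
$$\beta\|x_k^\star-x^\star\|^2\le\langle v(x_k^\star),x_k^\star-x^\star\rangle\le\mu_kD\|x_k^\star-x^\star\| .$$
Thus $\|x_k^\star-x^\star\|\le G/(\beta k)$, and the distance bound follows.

*Regret.* Now fix arbitrary costs $f_t$. Call a round $t$ of stage $k\ge2$ *consistent* if $\nabla f_t(x_i^\omega)=g^\omega$ for every index $\omega$ of stage $k-1$.

Before a switch, the agent's action and these points all lie in $\mathcal Y_i^k$. In a consistent round, convexity and (4.1) therefore give
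$$f_t(x_i^t)-\min f_t\le\frac{8GD}k+\frac{2GD}{k-1}\le\frac{12GD}k .$$
The consistent rounds and stage 1 together cost at most $\mathrm{poly}(d)\,GD\log^4(2T/\delta)$.

Let $M=O(d\log(2dT))$ bound the sizes of the index sets up to time $T$. Given the past, a pair containing an inconsistent round causes a switch with probability at least $1/(2M)$. So the expected number of such pairs up to the switch is at most $2M+1$, and each costs at most $2GD$. The rounds after the switch cost at most $\mathrm{Reg}_{\mathcal A}(T)$ in expectation. ∎

## 5 Lower Bounds

We first show that the difference between Theorems 4.1 and 4.2 is unavoidable.

**Theorem 5.1.** *Let $d\ge3$, $a>1+2/(d-2)$ and $C>0$. Consider one agent on $[0,1]\times B^{d-1}$, where $B^{d-1}$ is the unit ball in $\mathbb R^{d-1}$. For every randomized rule with exact gradient feedback, there is a continuously differentiable, $\frac1{10}$-exp-concave cost with gradients bounded by $4$ such that*
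$$\mathbb P\big(\mathrm{gap}(x^t)\le Ct^{-a}\text{ for all }t\big)<3/4 .$$

Thus, for bounds that hold along the whole trajectory, $1$ is the best exponent valid in all dimensions. This is true both for exp-concave games and for monotone games. The proof is in Appendix C.

The analysis of OGD in strongly monotone games uses only the bound $G$ and the inequality $\langle v(x^t),x^t-x^\star\rangle\ge\beta\|x^t-x^\star\|^2$. Its rate $O(G^2/(\beta^2T))$ therefore survives if an adversary changes the game after seeing each action, provided that $x^\star$ stays fixed. By Lemma 2.3, a coordinator still finds $x^\star$ at a geometric rate in that model. Uncoupled agents cannot.

**Theorem 5.2.** *There is an absolute constant $c>0$ with the following property. Let $0<\beta\le1/4$ and $T\ge\beta^{-2}$. Let $N\ge600\log(2T)$ be a multiple of $30$, $\mathcal X=[-1,1]^N$ and $G=3\sqrt N$.*

*An adversary can draw $x^\star$ and, after seeing each $x^t$, choose a $\beta$-strongly monotone game $v^t$ with equilibrium $x^\star$ and $\|v^t\|\le G$, so that the following holds. For every uncoupled rule with exact feedback $v_i^t(x^t)$, even with a shared seed, with probability at least $1/2$,*
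$$\|x^t-x^\star\|^2\ge\frac{cG^2}{\beta^2T}\qquad\text{for all }t\le T .$$

**Remark 5.3.** For a deterministic rule, the sequence of games can be fixed in advance. Since $N=O(\log T)$ agents suffice, no uncoupled rule can achieve $\mathrm{poly}(d,\log(1/\varepsilon))$ rounds through an analysis that uses only the two properties above. Some further use of the fixed game, such as our replays, is necessary. The proof is in Appendix D.

## 6 Discussion

With exact feedback in a fixed monotone game, uncoupled agents need neither curvature nor smoothness to reach high accuracy in polylogarithmically many rounds. Without a horizon, they can keep the gap of every played profile at $\tilde O(1/t)$.

Several questions remain open. We do not know how small the polynomial in Theorem 3.1 can be, or whether one factor of $\log(1/\varepsilon)$ suffices. We have not removed the shared seed from the regret guarantee of Theorem 4.2. In a fixed dimension $d\ge3$, we place the best horizon-free exponent only between $1$ and $1+2/(d-2)$. Finally, it would be interesting to know whether a rule that does not signal can improve on the polynomial rates in a fixed nonsmooth game.

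## A Proof of Lemma 2.3

A query center lies in $(1-\sigma)\mathcal Z$, and $B(0,1)\subseteq\mathcal Z$. So the ball of radius $\sigma$ about the center lies in $\mathcal Z$. Since $2r\sqrt d\le\sigma$, the claim about cubes follows.

A vector $a$ from step 2 is within $r$ of an exact unit normal. Hence $\|a\|\ge1/2$ and
$$B(0,1/2)\subseteq(1-\sigma)\mathcal Z\subseteq P .$$
Fix $q\in P$. By convexity, $B((1-\sigma)q,\sigma/2)\subseteq P$. So every point $q'$ of $B'=B((1-\sigma)q,\sigma/4)$ satisfies
$$\langle a,q'-c\rangle\le2Rr-\sigma/8<0$$
for each cut from step 2. The cuts from step 1 also retain $B'$.

In dimension $n\le d$, a central cut multiplies the ellipsoid's volume by at most $\exp(-1/(2(n+1)))$ [Grötschel et al., 1988]. By the choice of $K(\tau)$, the final ellipsoid has smaller volume than $B'$. Some query $b$ must therefore have removed a point $q'\in B'$, so $\langle a_b,c_b-q'\rangle\le0$. Since $\|a_b\|\le R$,
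$$\langle a_b,c_b-q\rangle\le R\|q'-q\|\le2R^2\sigma .$$
Such a $b$ exists for every $q\in P$. By the minimax theorem, the returned weights satisfy $\sum_b\lambda_b\langle a_b,c_b-q\rangle\le2R^2\sigma$ for all $q\in P$.

Now let $q\in\mathcal Z$ and apply this bound to $(1-\sigma)q$. Replacing $(1-\sigma)q$ by $q$ costs at most $R^2\sigma$. Replacing $a_b$ by $\phi(y_b)$, and $c_b$ by $y_b$, costs at most $R^2r$ each. The total is at most $4R^2\sigma=\tau$. ∎

## B Proof of Lemma 3.3

Let $h=\sqrt{s\Delta}\le s$, and let $e_l$ be a coordinate vector of the group. Write $\phi_l(y)=F_l(y;z)$ for the corresponding coordinate of $F$. Monotonicity between $(y;z')$ and $(y\pm he_l;z)$, together with $\|F\|\le d$, gives
$$\phi_l(y-he_l)-\frac{2d\Delta}h\ \le\ F_l(y;z')\ \le\ \phi_l(y+he_l)+\frac{2d\Delta}h .$$
Also $\phi_l(y-he_l)\le\phi_l(y)\le\phi_l(y+he_l)$. Hence, for all admissible $z'$ at once,
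$$|F_l(y;z')-F_l(y;z)|\le\phi_l(y+he_l)-\phi_l(y-he_l)+2d\Delta/h .$$
Average over the coordinate $y_l$, which ranges over an interval of length $2s$. The two integrals cancel except on two intervals of length $2h$. Since $|\phi_l|\le1$, the expected difference is at most $2h/s$. Summing over at most $d$ coordinates gives
$$d\Big(\frac{2h}s+\frac{2d\Delta}h\Big)\le4d^2\sqrt{\Delta/s}=2R\sqrt{\Delta/s}.\qquad∎$$

## C Proof of Theorem 5.1

The idea is to reveal a very slight slope only after round $T$. The agent must then enter an unexplored region, and a summable error bound forces it to move too slowly to cross that region.

Suppose a rule succeeds with probability at least $3/4$ on every admissible cost. Fix $a'$ with $1+2/(d-2)<a'<a$. By (2.1), success implies that the cost of $x^t$ exceeds the minimum by at most $a_t=C't^{-a'}$ for all $t$. Here $C'$ does not depend on the cost.

**The costs.** Write $x=(x_0,z)$ and fix a large $T$. A packing of the sphere gives $10T$ unit vectors $\nu\in\mathbb R^{d-1}$ whose caps
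$$\{z\in B^{d-1}:\langle\nu,z\rangle>1-2\rho\}$$
are disjoint, with $\rho=c_dT^{-2/(d-2)}\le1/4$. Independently draw $\nu$ uniformly among these vectors, $s$ uniformly from $[0,1]$, and $b$ uniformly from $[1-2\rho,1-\rho]$.

Put $\eta=2^{-T}/200$ and
$$h(x)=\max\Big\{|x_0-s|+\frac{x_0^2-s^2}4,\ \ \eta\exp(-\langle\nu,z\rangle)\Big\}.$$
Let $f(x)$ be the average of $h$ over the ball of radius $\eta\rho/100$ about $x$. For a number $\gamma>0$ chosen below, let
$$W(y)=\frac1\gamma\int_0^\gamma\max\{0,\exp(y-y')-1\}\,dy',\qquad f_b(x)=f(x)+W(\langle\nu,z\rangle-b).$$
Then $W(y)=0$ for $y\le0$, and $W(y)\ge y-\gamma$ for all $y$.

Each smooth piece $\psi$ in these formulas is a function of one linear form and satisfies $\psi''\ge(\psi')^2/5$ on the relevant range. Maxima and averages preserve $\alpha$-exp-concavity, and a sum of two $\alpha$-exp-concave functions is $\alpha/2$-exp-concave. So $f$ and $f_b$ are $\frac1{10}$-exp-concave. They are continuously differentiable, with gradients bounded by $4$.

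We run the rule on both costs with the same random seed.

**The first $T$ rounds on $f$.** If $|x_0-s|>10\eta$, then
$$\nabla f(x)=(\operatorname{sign}(x_0-s)+x_0/2,\ 0).$$
Consider the ideal run that always receives this feedback. For each seed, its decision tree has fewer than $2^T$ query points in the first $T$ rounds. It therefore comes within $10\eta$ of $s$ with probability at most $20\eta\,2^T=0.1$.

The ideal run is independent of $\nu$, so it enters the cap of $\nu$ by round $T$ with probability at most $0.1$. Hence, with probability at least $0.8$, the true run on $f$ avoids this cap through round $T$.

**Later rounds on $f$.** We have $\min f\le\eta\exp(-1)+\eta\rho/50$. On the other hand, $f\ge\eta\exp(-1)(1+\rho)$ wherever $\langle\nu,z\rangle\le1-\rho$. A successful run on $f$ therefore eventually has
$$m_t:=\langle\nu,z^t\rangle>1-\rho .$$
Choose $T'$ so that this happens by round $T'$ with probability at least $0.7$. Set $\gamma=\rho/(100T')$.

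**The contradiction.** With probability at least $1-0.2-0.3-0.25=0.25$, both events above occur and the run on $f_b$ succeeds. In that case, let $t$ be the first round of the run on $f$ with $m_t>b$. Then $T<t\le T'$. Both runs play the same $x^t$, because their earlier feedback agrees.

The function $f$ depends on $z$ only through $\langle\nu,z\rangle$, and it is $3\eta$-Lipschitz in this quantity. Therefore
$$a_t\ge f_b(x^t)-f_b(x_0^t,b\nu)\ge(m_t-b)/2-\gamma .$$
So $b$ lies in $\bigcup_{T<t\le T'}[m_t-2a_t-2\gamma,\ m_t]$. The run on $f$ is independent of $b$, so this has probability at most
$$\frac2\rho\sum_{t>T}a_t+0.02=O\big(T^{1-a'+2/(d-2)}\big)+0.02 .$$
For large $T$ this is less than $0.25$, a contradiction. ∎

## D Proof of Theorem 5.2

We construct exact feedback that looks like noisy feedback to each agent separately. The coupling is an instance of joint mixability [Wang and Wang, 2016].

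Condition on all the agents' seeds. Let $\rho=c_0/(\beta\sqrt T)\le1$, where $c_0$ is a small absolute constant. Draw the coordinates $x_i^\star\in\{-\rho,\rho\}$ independently and uniformly.

In round $t$, write $e=x^t-x^\star$. Call agent $i$ *wrong* if $x_i^tx_i^\star\le0$, in which case $|e_i|\ge\rho$. Call the round *good* if at least $N/5$ agents are wrong.

**An ideal process.** In a good round, divide the agents into blocks of $30$, each containing at least six wrong agents. Let $\bar e_i$ be $e_i$ clipped to $[-3\rho,3\rho]$. Within a block,
$$\sum_i|\bar e_i|\ge6\rho\ge2\max_i|\bar e_i| .$$
So the lengths $|\bar e_i|$ form a closed polygon. Hence there are unit vectors $n_i\in\mathbb R^7$ with $\sum_i\bar e_in_i=0$ over the block.

For each block, independently draw $Z$ uniformly from the unit sphere of $\mathbb R^7$, and set $\zeta_i=\langle n_i,Z\rangle$. Then $\sum_i\zeta_i\bar e_i=0$. Given the past, each $\zeta_i$ has density proportional to $(1-y^2)^2$ on $[-1,1]$. In a round that is not good, draw the $\zeta_i$ independently from this density.

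In either case, return
$$g_i=\begin{cases}2\beta e_i+\zeta_i,&|x_i^t|\le2\rho,\\ 2\operatorname{sign}(x_i^t),&|x_i^t|>2\rho.\end{cases}$$

**Good rounds come from admissible games.** We claim that $(g_i-2\beta e_i)e_i\ge\zeta_i\bar e_i$. In the first case this is an equality. In the second, $e_i$ has the sign of $x_i^t$ and $|2\beta e_i|\le1$, so the left side is at least $|e_i|$.

Summing over $i$ shows that $h=g-\beta e$ satisfies $\langle h,e\rangle\ge\beta\|e\|^2>0$. Define
$$v^t(x)=\beta(x-x^\star)+h\cdot\operatorname{clip}_{[0,1]}\frac{\langle h,x-x^\star\rangle}{\langle h,e\rangle}.$$
This is the gradient of a continuously differentiable, $\beta$-strongly convex common cost. It satisfies $v^t(x^\star)=0$, $v^t(x^t)=g$ and $|v_i^t|\le3$.

The real adversary follows the ideal process until the first round that is not good. From then on it uses $v^t(x)=\beta(x-x^\star)$.

**Each agent is often wrong.** In the ideal process, the sequence $(\zeta_i^s)_s$ is i.i.d. and independent of $x_i^\star$. The actions of agent $i$ are functions of the earlier values of $\zeta_i^s-2\beta x_i^\star$.

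The square root of the density is Lipschitz and compactly supported. So the two possible laws of one such value have squared Hellinger distance $O(\beta^2\rho^2)$. For small $c_0$, their $T$-fold products are within $0.2$ in total variation. Hence, in each round $t\le T$, agent $i$ is wrong with probability at least $0.4$.

**All rounds are good.** Fix $t\le T$, and let $I_i$ indicate that agent $i$ is wrong in round $t$. For $0\le s<t$, put
$$M_i^s=\mathbb E[\exp(-I_i)\mid x_i^\star,\zeta_i^1,\dots,\zeta_i^s].$$
Given the entire past, $M_i^s$ has mean $M_i^{s-1}$. Independence between blocks and Hölder's inequality within blocks show that $\prod_i(M_i^s)^{1/30}$ is a supermartingale in $s$.

Since the $x_i^\star$ are independent, Jensen's inequality gives
$$\mathbb E\exp\Big(-\frac1{30}\sum_iI_i\Big)\le\prod_i\big(\mathbb E\exp(-I_i)\big)^{1/30}\le\exp(-N/120).$$
Here we used $1-0.4(1-\exp(-1))\le\exp(-1/4)$. By Markov's inequality, round $t$ fails to be good with probability at most
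$$\exp(N/150-N/120)=\exp(-N/600)\le\frac1{2T}.$$

So with probability at least $1/2$, all $T$ rounds are good. On this event the real and ideal processes agree, and for all $t\le T$,
$$\|x^t-x^\star\|^2\ge\frac{N\rho^2}5=\frac{c_0^2G^2}{45\beta^2T}.\qquad∎$$
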